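\documentclass[12pt]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rems}{Remarks}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\title[Exceptional times for general position]{Exceptional times for the general position of projections under a free unitary Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P$ be a projection of trace $\theta\in(0,1)$, let $Y$ be a free unitary Brownian motion which is $\star$-free from $P$, and set $P_t=Y_tPY_t^\star$. Demni and Hmidi showed that $P$ and $P_t$ are in general position for every $t>0$. We replace the fixed projection by an arbitrary projection $Q$ in the von Neumann algebra generated by $P$ and the whole path $Y$, and we prove that
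\[
\sum_{t\ge0}\tau(Q\wedge P_t)\,\tau(Q^\perp\wedge P_t^\perp)\le\tau(Q)\,\tau(Q^\perp).
\]
Thus general position fails for at most countably many times. We then construct, in the same algebra, projections of trace $1-\theta$ which limit any improvement. Some give equality, with any prescribed infinite sequence of exceptional times if $\theta$ is irrational. Others meet $P_t$ in trace at least $\delta$ at a number of suitably chosen times which, as $\delta\to0$, is asymptotically at least half of the upper bound $\theta(1-\theta)\delta^{-2}$. The construction also shows that, for this trace, square summability of $\tau(Q\wedge P_t)$ is the optimal summability statement.
\end{abstract}

\maketitle

\section{Reminder}
Consider a von Neumann algebra with a faithful normal tracial state $\tau$, containing a projection $P$ of trace $\theta\in(0,1)$ and a free unitary Brownian motion $Y=(Y_t)_{t\ge0}$ which is $\star$-free from $P$. Set
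\[
P_t:=Y_tPY_t^\star,\qquad \mathscr M:=W^\star(P,\,Y_t,\,t\ge0).
\]
Since only the joint distribution of $P$ and $Y$ matters, we may assume (\cite{Biane}) that
\begin{equation}\label{SDE}
dY_t=iY_t\,dB_t-\tfrac12Y_t\,dt,\qquad Y_0={\bf 1},
\end{equation}
where $B$ is a free additive Brownian motion, free from $P$. As $iB_t=\int_0^tY_s^\star dY_s+t/2$, the processes $B$ and $Y$ generate the same algebra. Hence $\mathscr M\simeq\mathbb C^2*L(\mathbb F_\infty)$ is a $\mathrm{II}_1$ factor.

For a projection $Q$, write $Q^\perp={\bf 1}-Q$ and $\kappa=\tau(Q)+\theta-1$. Kaplansky's formula gives
\begin{equation}\label{Kap}
\tau(Q\wedge P_t)-\tau(Q^\perp\wedge P_t^\perp)=\kappa.
\end{equation}
We call the smaller of these two traces the \emph{defect} at time $t$:
\[
d_Q(t):=\tau(Q\wedge P_t)-\max(\kappa,0).
\]
The projections $Q$ and $P_t$ are in \emph{general position} if $d_Q(t)=0$. Otherwise we say that $t$ is \emph{exceptional} for $Q$.

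The main theorem of Demni and Hmidi \cite{DH} says that $Q=P$ has no exceptional time $t>0$. The same holds whenever $Y$ is $\star$-free from the pair $\{P,Q\}$. This is Theorem 8.2 of Bercovici, Collins, Dykema, Li and Timotin \cite{BCDLT}, and it is closely related to Voiculescu's liberation theory \cite{V6}. Under that assumption, much finer information on the spectral distribution of $QP_tQ$ is available (\cite{CK}, \cite{IU}, \cite{Hamdi}). These works rest on free stochastic calculus and on the resulting Burgers type equation, which is lost once $Q$ depends on the future of $Y$. We know of no earlier result in that situation.

Exceptional times then do occur, as $Q=P_s$ shows. The question is how many of them a projection can have if it is allowed to see the whole path, and how large the defects can be. Our first result is the following inequality.

\begin{teo}\label{T1}
For every projection $Q\in\mathscr M$,
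\begin{equation}\label{Main}
\sum_{t\ge0}\tau(Q\wedge P_t)\,\tau(Q^\perp\wedge P_t^\perp)=\sum_{t\ge0}d_Q(t)\big(d_Q(t)+|\kappa|\big)\le\tau(Q)\,\tau(Q^\perp).
\end{equation}
In particular, $Q$ has at most countably many exceptional times.
\end{teo}

When $Q=P$, the term $t=0$ already equals the right-hand side. All the other terms must vanish, which is the theorem of \cite{DH}. That theorem is therefore one equality case of \eqref{Main}, and there are many others. Apply Euclid's algorithm to a rectangle with sides $\theta$ and $1-\theta$, cutting off the largest possible square at each step, and let $\delta_1\ge\delta_2\ge\cdots$ be the sides of the squares. This sequence is finite exactly when $\theta$ is rational.

\begin{teo}\label{T2}
Attach to the numbers $\delta_j$ arbitrary distinct times $t_j\ge0$. There is a projection $Q\in\mathscr M$ of trace $1-\theta$ such that $d_Q(t_j)=\delta_j$ for all $j$ and $d_Q(t)=0$ at every other time. It gives equality in \eqref{Main}.
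\end{teo}

For irrational $\theta$, every countably infinite set of times, for instance $\mathbb Q_+$, is thus the exceptional set of some projection of $\mathscr M$.

If $\kappa\ne0$, inequality \eqref{Main} makes the defects summable. At the critical trace $\tau(Q)=1-\theta$ it only makes them square summable, although the examples of Theorem \ref{T2} satisfy $\sum_j\delta_j\le1$. Our main construction shows that the exponent two is nevertheless the right one. Define
\[
\nu_\theta(\delta):=\max_Q\,\#\{t\ge0:\ d_Q(t)\ge\delta\},
\]
where $Q$ runs over the projections of $\mathscr M$ of trace $1-\theta$.

\begin{teo}\label{T3}
Let $\theta_0=\min(\theta,1-\theta)$.
\begin{enumerate}
\item One has
\[
\theta(1-\theta)-\frac{\theta_0^2}{2}\le\liminf_{\delta\to0}\delta^2\nu_\theta(\delta)\le\limsup_{\delta\to0}\delta^2\nu_\theta(\delta)\le\theta(1-\theta).
\]
\item Let $\varphi:[0,1]\to[0,\infty)$ be nondecreasing with $\varphi(0)=0$. The sum $\sum_t\varphi(d_Q(t))$ is finite for every projection $Q\in\mathscr M$ of trace $1-\theta$ if and only if $\varphi(x)=O(x^2)$ as $x\to0$.
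\end{enumerate}
\end{teo}

The ratio of the lower bound to the upper bound in (1) is at least $1/2$, and it tends to $1$ as $\theta$ tends to $0$ or $1$. We do not determine the exact constant. Taking $\varphi(x)=x^2\log(e/x)$ in (2) gives at once:

\begin{cor}\label{COR}
There is a projection $Q\in\mathscr M$ of trace $1-\theta$ such that $\sum_t\tau(Q\wedge P_t)^p=\infty$ for all $0<p<2$.
\end{cor}

These statements have a finite-dimensional background. For generic subspaces of $\mathbb C^N$, the analogue of \eqref{Main} says that the codimensions of Schubert conditions which hold simultaneously add up to at most the dimension of the Grassmannian (\cite{Kleiman}). Bounds of this kind define the subspace designs of coding theory (\cite{GK}), and matching examples over algebraically closed fields come from intersection theory (see \cite{BCDZ}, Section 6). That existence argument is not available in a $\mathrm{II}_1$ factor. The closest work is again \cite{BCDLT}, where three-flag Schubert problems with Littlewood--Richardson coefficient one are solved in any finite factor, and where a problem with a larger coefficient is shown to be equivalent to the invariant subspace problem relative to the factor.

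We prove Theorem \ref{T1} by a covering argument in the style of Voiculescu's free entropy estimates \cite{V3}. For Theorem \ref{T3}, we borrow the idea of degenerating a Schubert problem and deforming the solution back (see \cite{Vakil}). Here the degeneration is produced by grouping the times into tight clusters. The limiting equations are solved with unbounded operators, thanks to a theorem of Mai, Speicher and Yin \cite{MSY}, and the solution is deformed at the price of an error of small rank.

Section 2 contains the proof of Theorem \ref{T1} and Section 3 that of Theorem \ref{T2}. The equations attached to clusters are solved in Section 4, and Theorem \ref{T3} is deduced in Section 5. The last section comments on the assumptions.

\section{The matrix model}
On $M_N(\mathbb C)$ we use the normalized trace $\tr$ and the norm $\|x\|_2=\tr(x^\star x)^{1/2}$. Let $(U_t)$ be the Brownian motion on $U(N)$ with generator $\Delta/2$ for the metric $N\Tr(x^\star y)$. Let $R=WR_0W^\star$, where $R_0$ is a fixed projection of rank $p=\lfloor\theta N\rfloor$ and $W$ is a Haar unitary independent of $U$. By \cite{CDK}, Theorem 1.4, the normalized trace and the operator norm of any $\star$-polynomial in $R$ and finitely many $U_t$ converge almost surely to those of the same polynomial in $P$ and the $Y_t$.

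\subsection{Volume estimates}
The following bounds are of a standard kind; the first goes back to Szarek \cite{Sz}.

\begin{lem}\label{L1}
The following hold for all large $N$.
\begin{enumerate}
\item For $0<\varepsilon<1$, the projections of rank $m$ lying under a given projection of rank $n\le N$ admit an $\varepsilon$-net for $\|\cdot\|_2$ with at most $e^{N^2}\varepsilon^{-2m(n-m)}$ elements.
\item For a fixed projection $f$ of rank $a$ and any $\varepsilon>0$,
\[
\mathbb P(\|R^\perp f\|_2\le\varepsilon)\le2e^{9N^2}\varepsilon^{2a(N-p)}.
\]
\item Let $0\le t_1<\dots<t_k$ and $R_j=U_{t_j}RU_{t_j}^\star$. The law of $(R_1,\dots,R_k)$ is at most $e^{CN^2}$ times the law of $k$ independent copies of $R$, where $C$ depends only on the times.
\end{enumerate}
\end{lem}

\begin{proof}
(1) With the Riemannian metric induced by $\|\cdot\|_2$, this Grassmannian has nonnegative curvature, real dimension $d=2m(n-m)\le N^2/2$ and diameter at most $\pi/2$. By the Bishop--Gromov inequality, a ball of radius $\varepsilon/2$ has normalized volume at least $(\varepsilon/\pi)^d$. A maximal $\varepsilon$-separated set therefore has at most $(\pi/\varepsilon)^d$ points.

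(2) Realize $R^\perp$ as the range projection of an $N\times(N-p)$ matrix $G$ with independent standard complex Gaussian entries. By unitary invariance, $R^\perp$ is independent of the event $\{\|G\|\le3\sqrt N\}$, whose probability exceeds $1/2$ for large $N$. On this event, $\|R^\perp f\|_2\le\varepsilon$ implies $\Tr(G^\star fG)\le9\varepsilon^2N^2$. Markov's inequality concludes, since
\[
\mathbb E\exp\big(-\varepsilon^{-2}\Tr(G^\star fG)\big)=(1+\varepsilon^{-2})^{-a(N-p)}\le\varepsilon^{2a(N-p)}.
\]

(3) Let $\rho_t$ be the density of $U_t$ with respect to the Haar probability. The group $U(N)$ has nonnegative Ricci curvature, dimension $N^2$ and diameter $\pi N$. The Harnack inequality of Li and Yau \cite{LY} then reads
\[
\rho_t(x)\le2^{N^2/2}e^{\mathrm{dist}(x,y)^2/(2t)}\rho_{2t}(y).
\]
Integration in $y$ gives $\rho_t\le2^{N^2/2}e^{\pi^2N^2/(2t)}$. Now $U_{t_1}W$ is Haar distributed and independent of $U$. Since the heat kernel is invariant under conjugation, the increments $U_{t_j}U_{t_{j-1}}^\star$ are independent with densities $\rho_{t_j-t_{j-1}}$. Hence $(U_{t_j}W)_{j\le k}$ has density $\prod_{j\ge2}\rho_{t_j-t_{j-1}}(x_jx_{j-1}^{-1})\le e^{CN^2}$.
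\end{proof}

\subsection{Proof of Theorem \ref{T1}}
The equality in \eqref{Main} comes from \eqref{Kap}. Fix $t_1<\dots<t_k$ and put $f_j=Q\wedge P_{t_j}$, $q=\tau(Q)$, $\alpha_j=\tau(f_j)$. Assume, for a contradiction, that
\[
\beta:=\sum_{j=1}^k\alpha_j(1-\theta-q+\alpha_j)-q(1-q)>0.
\]
For $0<\varepsilon<1$, let $\Omega_N(\varepsilon)$ be the event that $M_N(\mathbb C)$ contains projections $Q'$ and $f_1',\dots,f_k'\le Q'$ such that
\[
|\tr Q'-q|\le\varepsilon,\qquad|\tr f_j'-\alpha_j|\le\varepsilon,\qquad\|R_j^\perp f_j'\|_2\le\varepsilon\qquad(1\le j\le k).
\]
This event depends only on $R_1,\dots,R_k$.

We first show that $\mathbb P(\Omega_N(\varepsilon))\to1$ for each $\varepsilon$. Let $\gamma>0$. Because $Q\in\mathscr M$, Kaplansky's density theorem provides self-adjoint $\star$-polynomials in $P$ and finitely many $Y_s$ which have norm at most one and lie within $\gamma$ of $Q,f_1,\dots,f_k$ in $L^2(\tau)$. Let $x,x_1,\dots,x_k$ be their values in the matrix model. With probability tending to one, these Hermitian matrices have norm at most $2$, and the quantities
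\begin{gather*}
\|x^2-x\|_2,\qquad\|x_j^2-x_j\|_2,\qquad\|xx_jx-x_j\|_2,\\
\|R_j^\perp x_j\|_2,\qquad|\tr x-q|,\qquad|\tr x_j-\alpha_j|
\end{gather*}
are at most $5\gamma$. Let $\chi$ be the indicator function of $[1/2,\infty)$, and set $Q'=\chi(x)$ and $f_j'=\chi(Q'x_jQ')\le Q'$. Since $|\chi(s)-s|\le2|s^2-s|$ on $\mathbb R$, we find successively that
\[
\|Q'-x\|_2,\qquad\|Q'x_jQ'-x_j\|_2,\qquad\|f_j'-x_j\|_2
\]
are bounded by absolute multiples of $\gamma$. Taking $\gamma$ small enough proves the claim.

We now bound the same probability from above. Fix the ranks $m,a_1,\dots,a_k$ of $Q',f_1',\dots,f_k'$. Choose an $\varepsilon$-net of projections $Q''$ of rank $m$ and, under each $Q''$, an $\varepsilon$-net of projections $f_j''$ of rank $a_j$. By Lemma \ref{L1}(1), the number of tuples $(Q'',f_1'',\dots,f_k'')$ is at most
\[
e^{(k+1)N^2}\varepsilon^{-2m(N-m)-2\sum_ja_j(m-a_j)}.
\]
If $\|Q'-Q''\|_2\le\varepsilon$, the rotation through the principal angles is a unitary $w$ with $wQ'w^\star=Q''$ and $\|w-1\|_2\le\sqrt2\varepsilon$. Then $wf_j'w^\star\le Q''$ lies within $2\sqrt2\varepsilon$ of $f_j'$. So if $\Omega_N(\varepsilon)$ occurs with these ranks, one of the tuples satisfies $\|R_j^\perp f_j''\|_2\le5\varepsilon$ for all $j$. By Lemma \ref{L1}(2), (3) and a union bound, this has probability at most
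\[
e^{C'N^2}\varepsilon^{2\left[\sum_ja_j(N-p-m+a_j)-m(N-m)\right]},
\]
where $C'$ depends only on $t_1,\dots,t_k$. For small $\varepsilon$ and large $N$, the bracket is at least $\beta N^2/2$ for all admissible ranks. Therefore
\[
\mathbb P(\Omega_N(\varepsilon))\le(N+1)^{k+1}\big(e^{C'}\varepsilon^\beta\big)^{N^2},
\]
which tends to zero if $\varepsilon$ is small. This contradiction proves \eqref{Main} for every finite set of times, hence the theorem. \qed

\section{The case of equality}
\begin{proof}[Proof of Theorem \ref{T2}]
Euclid's algorithm starts from $(x_0,y_0)=(1-\theta,\theta)$. If $(x_{j-1},y_{j-1})=(x,y)$ with $x>0$, then $\delta_j=\min(x,y)$ and
\[
(x_j,y_j)=(x-y,y)\ \text{ if }y\le x,\qquad(x_j,y_j)=(x,y-x)\ \text{ if }x<y.
\]
It stops when $x_j=0$. If it never stops, both cases occur infinitely often and $\sum_j\delta_j\le1$, so that $x_j\to0$. Since $x_{j-1}y_{j-1}-x_jy_j=\delta_j^2$, we always have $\sum_j\delta_j^2=\theta(1-\theta)$.

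We construct projections $0=E_0\le E_1\le\dots\le G_1\le G_0={\bf 1}$ in $\mathscr M$ with
\[
\tau(E_j)=1-\theta-x_j,\qquad\tau(G_j)=1-\theta+y_j.
\]
Recall that between two nested projections of a $\mathrm{II}_1$ factor there are projections of every intermediate trace. Write $E,G,x,y$ for the data of index $j-1$.

If $y\le x$, then $\tau(P_{t_j}\wedge G)\ge\theta+\tau(G)-1=y$. Pick $f\le P_{t_j}\wedge G$ of trace $y$. Keep $G_j=G$, and choose $E_j$ of trace $\tau(E)+y$ with $E\vee f\le E_j\le G$.

If $x<y$, then $\tau(P_{t_j}^\perp\wedge E^\perp)\ge1-\theta-\tau(E)=x$. Pick $f\le P_{t_j}^\perp\wedge E^\perp$ of trace $x$. Keep $E_j=E$, and choose $G_j$ of trace $\tau(G)-x$ with $E\le G_j\le G\wedge f^\perp$.

The projection $Q=\bigvee_jE_j$ has trace $1-\theta$ and satisfies $E_j\le Q\le G_j$ for all $j$. The projection $f$ chosen at step $j$ lies under $Q\wedge P_{t_j}$ or under $Q^\perp\wedge P_{t_j}^\perp$. As $\kappa=0$, this gives $d_Q(t_j)\ge\delta_j$ in both cases. But $\sum_td_Q(t)^2\le\theta(1-\theta)=\sum_j\delta_j^2$ by Theorem \ref{T1}. Hence $d_Q(t_j)=\delta_j$, and all other defects vanish.
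\end{proof}

\section{Resolution of the cluster equations}
In this section $(\mathscr N,\tau)$ is a von Neumann algebra with a faithful normal tracial state, and $\widetilde{\mathscr N}$ is the algebra of its affiliated operators. The rank $\rk A$ of a matrix over $\widetilde{\mathscr N}$ is the value of $\Tr\otimes\tau$ on its range projection. It is subadditive, and $\rk(AA')\le\min(\rk A,\rk A')$. Consequently, changing each argument of a noncommutative polynomial by an operator of rank at most $\gamma$ changes its value by an operator of rank $O(\gamma)$. The constant depends only on the polynomial.

\subsection{An implicit function theorem up to a small rank}
Consider a system $F_j(z,g,h)=0$, $1\le j\le n$. The unknown $z=(z_1,\dots,z_n)$ is split into blocks, $g$ is a $d$-tuple of parameters, and $h$ is a scalar. Each $F_j$ is a vector of noncommutative polynomials with complex coefficients, of the same length as $z_j$.

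We call the system \emph{triangular} if, for each $j$,
\[
F_j(z,g,0)=A_jz_j+b_j\quad\text{(as columns)}\qquad\text{or}\qquad F_j(z,g,0)=z_jA_j+b_j\quad\text{(as rows)},
\]
where the square matrix $A_j$ and the vector $b_j$ are polynomial in $g,z_1,\dots,z_{j-1}$. We call it \emph{regular} if, in addition, it has a solution $(\hat z,\hat g,0)$ with complex entries at which every $A_j$ is invertible. No structure is required for $h\ne0$.

\begin{lem}\label{L2}
Fix a regular triangular system, a matrix $L\in GL_d(\mathbb C)$ and $\eta>0$. There is $\rho>0$, independent of $\mathscr N$, with the following property. Let $c\in\mathscr N^d$ be a $\star$-free family of standard circular operators. If $g\in\mathscr N^d$, $\|g-Lc\|<\rho$ and $|h|<\rho$, then there is $z$ with entries in $\mathscr N$ such that every entry of $F(z,g,h)$ has rank at most $\eta$.
\end{lem}

\begin{proof}
Set $g^0=Lc$ and $\mathscr N_0=W^\star(c)$. By \cite{MSY} (Theorem 1.1 and the discussion of circular operators which follows it), the division closure of $\mathbb C\langle c\rangle=\mathbb C\langle g^0\rangle$ in $\widetilde{\mathscr N}_0$ is the free skew field on these $d$ generators. We use its universal property (\cite{Cohn}, Chapter 7): the evaluation $g^0\mapsto\hat g$ extends to a homomorphism $\mathscr R\to\mathbb C$, defined on a subalgebra $\mathscr R$ of the free field, such that every element with nonzero image is invertible in $\mathscr R$. By Gaussian elimination, a square matrix over $\mathscr R$ with invertible image is invertible over $\mathscr R$.

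We can therefore solve $F(z^0,g^0,0)=0$ in $\mathscr R$, one block at a time. Indeed, if $z_1^0,\dots,z_{j-1}^0$ have images $\hat z_1,\dots,\hat z_{j-1}$, then the corresponding matrix $A_j^0$ is invertible, and the solution $z_j^0$ has image $\hat z_j$.

Both $z^0$ and the inverses of the $A_j^0$ may be unbounded, so we modify the system. Fix $\gamma>0$. Multiplying each entry of $z^0$ on the right by a spectral projection of its modulus, we get $z^1$ with entries in $\mathscr N_0$ such that the entries of $z^1-z^0$ have rank at most $\gamma$. Then $F_j(z^1,g^0,0)$ has rank $O(\gamma)$, and $A_j^1:=A_j(z^1,g^0)$ has a kernel of dimension $O(\gamma)$. Since $\mathscr N_0$ is finite, we can write $A_j^1=w_j|A_j^1|$ with $w_j$ unitary. Put
\[
K_j=w_j{\bf 1}_{[0,s]}(|A_j^1|).
\]
For small $s>0$, the matrix $K_j$ has rank $O(\gamma)$, and $A_j^1+K_j$ has a bounded inverse. Define
\[
F_j'(z,g,h)=F_j(z,g,h)-F_j(z^1,g^0,0)+K_j(z_j-z_j^1),
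\]
with $K_j$ acting on the right when $z_j$ is a row.

The map $F'$ is a continuous polynomial map between Banach spaces built on $\mathscr N$, and it vanishes at $(z^1,g^0,0)$. Its differential in $z$ at this point is block triangular, and the diagonal blocks are the multiplications by $A_j^1+K_j$. It is thus invertible. The implicit function theorem gives $\rho>0$ such that $F'(z,g,h)=0$ has a solution whenever $\|g-g^0\|<\rho$ and $|h|<\rho$. For this solution, $F_j(z,g,h)$ has rank $O(\gamma)$, with a constant depending only on the system. This is at most $\eta$ if $\gamma$ was chosen small.

Finally, $\rho$ depends only on the system and on the norms of $z^1$, $g^0$, $K_j$ and $(A_j^1+K_j)^{-1}$. These were all chosen over $\mathscr N_0$, and $(\mathscr N_0,c)$ is unique up to a trace-preserving isomorphism. So $\rho$ does not depend on $\mathscr N$.
\end{proof}

\subsection{The equations}
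Fix integers $1\le a\le b$ and let
\[
\Lambda=\{(l,j):1\le l\le a,\ l\le j\le b\},\qquad\#\Lambda=ab-\frac{a(a-1)}2.
\]
The index $l$ labels a cluster. In the next statement, the matrices $X_{l,j}$ of one cluster are within $O(h)$ of each other.

\begin{pro}\label{P1}
For every $\eta>0$ there is $\rho=\rho(a,b,\eta)>0$ such that the following holds. Let $G_{l,j}$, $(l,j)\in\Lambda$, be $a\times b$ matrices over $\mathscr N$ whose entries together form a $\star$-free standard circular family. Let $|h|<\rho$, and let $X_l$ and $C_{l,j}$, $j>l$, be $a\times b$ matrices over $\mathscr N$ with
\[
\Big\|X_l-\sum_{m=1}^lG_{m,m}\Big\|<\rho,\qquad\Big\|C_{l,j}-\sum_{m=l+1}^jG_{l,m}\Big\|<\rho.
\]
Set $X_{l,l}=X_l$ and $X_{l,j}=X_l+hC_{l,j}$ for $j>l$. Then there is a $b\times a$ matrix $T$ over $\mathscr N$ such that
\[
\rk(I_a-X_{l,j}T)\le a-1+\eta\qquad\text{for all }(l,j)\in\Lambda.
\]
\end{pro}

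\begin{proof}
The parameters $g$ are the entries of the $X_l$ and the $C_{l,j}$. The unknowns are the unspecified entries of the following objects:
\begin{itemize}
\item rows $u_l$ of length $a$, whose $l$-th entry is $1$ and whose later entries are $0$;
\item columns $v_l$ of length $b$, whose $l$-th entry is $1$;
\item columns $y_{l,j}$ of length $a$, for $j>l$, whose $l$-th entry is $0$;
\item an $a\times a$ matrix $D'$.
\end{itemize}
Denote the standard basis columns by ${\bf e}_l$ and set
\begin{gather*}
V=(v_1,\dots,v_a),\qquad D=(X_1v_1,\dots,X_av_a),\\
M_l=D-X_lV,\qquad w_{l,j}={\bf e}_l+hy_{l,j}.
\end{gather*}
The $m$-th column of $M_l$ is $(X_m-X_l)v_m$, so its $l$-th column vanishes. We impose
\begin{align}
u_l(X_m-X_l)v_m&=0&&(m\ne l),\label{E1}\\
u_lC_{l,j}Vw_{l,j}&=0&&(j>l),\label{E2}\\
\big(M_ly_{l,j}-C_{l,j}Vw_{l,j}\big)_m&=0&&(j>l,\ m\ne l),\label{E3}\\
DD'-I_a&=0.\label{E4}
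\end{align}

\emph{The system is triangular.} Order the blocks as $u_1,v_1,\dots,u_a,v_a$, then the $y_{l,j}$, then the columns of $D'$, omitting empty blocks. To $u_l$ assign the $l-1$ equations \eqref{E1} with $m<l$. To $v_l$ assign the $l-1$ equations $u_m(X_l-X_m)v_l=0$ with $m<l$, together with the $b-l$ equations \eqref{E2}. At $h=0$ the latter read $u_lC_{l,j}v_l=0$, so we get $b-1$ linear equations in the $b-1$ unknown entries of $v_l$. To $y_{l,j}$ assign the $a-1$ equations \eqref{E3}, and to each column of $D'$ the corresponding column of \eqref{E4}. Every equation is used once, and at $h=0$ each block has the required form.

\emph{The system is regular.} Let $E_{lj}$ be the scalar matrix units, and take
\[
X_l=E_{ll},\quad C_{l,j}=E_{lj},\quad u_l={\bf e}_l^{\mathsf T},\quad v_l={\bf e}_l,\quad y_{l,j}=0,\quad D'=I_a.
\]
Then $D=I_a$, $M_l=I_a-E_{ll}$ and $C_{l,j}v_l=0$, so all the equations hold. The rows multiplying $v_l$ are $-{\bf e}_m^{\mathsf T}$ for $m<l$ and ${\bf e}_j^{\mathsf T}$ for $j>l$. Its coefficient matrix is thus diagonal with entries $\pm1$. All the other coefficient matrices are identities.

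The partial sums in the statement are obtained from the $G_{l,j}$ by an invertible linear map. Lemma \ref{L2} therefore solves \eqref{E1}--\eqref{E4} over $\mathscr N$ up to entries of rank at most $\eta'$, for any $\eta'>0$ chosen in advance. Write $\equiv$ for equality up to rank $O(\eta')$, with constants depending on $a$ and $b$ only. Put $T=VD'$. By \eqref{E4},
\[
I_a-X_{l,j}T\equiv(D-X_{l,j}V)D'.
\]
For $j=l$, the first factor on the right is $M_l$, which has a zero column and hence rank at most $a-1$.

For $j>l$, let $r=M_ly_{l,j}-C_{l,j}Vw_{l,j}$. Equations \eqref{E1} say that $u_lM_l\equiv0$, so \eqref{E2} gives $u_lr\equiv0$. By \eqref{E3}, $r_m\equiv0$ for $m\ne l$. Since the $l$-th entry of $u_l$ is $1$, it follows that $r\equiv0$. As $M_l{\bf e}_l=0$, we obtain
\[
(D-X_{l,j}V)w_{l,j}=M_l({\bf e}_l+hy_{l,j})-hC_{l,j}Vw_{l,j}=hr\equiv0.
\]
Replacing the $l$-th column of $I_a$ by $w_{l,j}$ yields an invertible matrix, because the $l$-th entry of $w_{l,j}$ is $1$. Hence $\rk(D-X_{l,j}V)\le a-1+O(\eta')$, and it remains to take $\eta'$ small.
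\end{proof}

\section{Proof of Theorem \ref{T3}}
Let $\mathscr M$ act on $H=L^2(\mathscr M,\tau)$. For $Z\in P\mathscr MP^\perp$, let $Q_Z\in\mathscr M$ be the projection onto the graph $\{\xi+Z\xi:\xi\in P^\perp H\}$. Its trace is $1-\theta$. Both parts of the theorem follow from the next proposition, which creates many exceptional times by a perturbation of controlled rank.

\begin{pro}\label{P2}
Let $Z_0\in P\mathscr MP^\perp$, $\delta>0$ and $0<\eta<1$. Let $1\le a\le b$ be integers with $a\delta\le1-\theta$ and $b\delta\le\theta$. There is $Z_1\in P\mathscr MP^\perp$, whose right support has trace at most $a\delta$, such that
\[
\tau(Q_{Z_0+Z_1}\wedge P_t)\ge(1-\eta)\delta
\]
for at least $ab-a(a-1)/2$ times $t\in(0,1)$.
\end{pro}

\begin{proof}
\emph{Reduction to a kernel.} For adapted $A$, one has $\|\int_0^tA_s\,dB_s\|\le2\sqrt2\,(\int_0^t\|A_s\|^2ds)^{1/2}$ (\cite{BS}, Theorem 3.2.1). Applied to \eqref{SDE}, this gives first $\|Y_t-{\bf 1}\|=O(\sqrt t)$ and then
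\[
Y_t={\bf 1}+iB_t+O(t)\qquad(t\to0)
\]
in operator norm. For small $t$, the operator $PY_tP$ is thus invertible in $P\mathscr MP$, and $P_tH=Y_tPH$ is the graph over $PH$ of
\[
\Gamma_t=P^\perp Y_tP(PY_tP)^{-1}=iP^\perp B_tP+O(t).
\]
For $\xi\in P^\perp H$, the vector $\xi+Z\xi$ belongs to this graph exactly when $\xi=\Gamma_tZ\xi$. So $\tau(Q_Z\wedge P_t)=\dim\ker({\bf 1}-\Gamma_tZ)$, where $\dim$ denotes the trace of the projection onto a subspace. For small $t$ we can also define
\begin{equation}\label{Gam}
\Gamma_t'=({\bf 1}-\Gamma_tZ_0)^{-1}\Gamma_t=iP^\perp B_tP+O(t).
\end{equation}
The factorization ${\bf 1}-\Gamma_t(Z_0+Z_1)=({\bf 1}-\Gamma_tZ_0)({\bf 1}-\Gamma_t'Z_1)$ shows that, for any $Z_1\in P\mathscr MP^\perp$,
\begin{equation}\label{Ker}
\tau(Q_{Z_0+Z_1}\wedge P_t)=\dim\ker({\bf 1}-\Gamma_t'Z_1).
\end{equation}

\emph{Passage to a corner.} The algebra $\mathscr M_1=W^\star(P,\,B_t-B_1,\,t\ge1)$ is a $\mathrm{II}_1$ factor, free from $(B_t)_{t\le1}$. Choose in it a projection $f$ of trace $\delta$ and partial isometries $\sigma_1,\dots,\sigma_a,\omega_1,\dots,\omega_b$ with initial projection $f$ and mutually orthogonal final projections. We take those of the $\sigma_\alpha$ under $P^\perp$ and those of the $\omega_\beta$ under $P$. Regard $\sigma=(\sigma_\alpha)$ and $\omega=(\omega_\beta)$ as rows, and let $\mathscr N=f\mathscr Mf$ with the trace $\tau/\delta$.

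For a $b\times a$ matrix $T'$ over $\mathscr N$, the operator $Z_1=\omega T'\sigma^\star$ lies in $P\mathscr MP^\perp$, and its right support has trace at most $a\delta$. The map $\sigma^\star$ is an isomorphism from $\ker({\bf 1}-\Gamma_t'\omega T'\sigma^\star)$ onto $\ker(I_a-\sigma^\star\Gamma_t'\omega T')$, with inverse $\Gamma_t'\omega T'$. Hence, ranks being computed over $\mathscr N$,
\begin{equation}\label{Cor}
\dim\ker({\bf 1}-\Gamma_t'Z_1)=\delta\big(a-\rk(I_a-\sigma^\star\Gamma_t'\omega T')\big).
\end{equation}

\emph{Choice of the times.} For small $h>0$ set
\[
t_{l,j}=h^4\big(l+(j-l)h^2\big),\qquad(l,j)\in\Lambda.
\]
These times lie in $(0,1)$ and increase in the lexicographic order. Let $S_{l,j}$ be the increment of $B$ between the preceding time ($0$ for the first one) and $t_{l,j}$, normalized to have variance one. The $S_{l,j}$ are free standard semicircular operators, jointly free from $\mathscr M_1$. By Voiculescu's matrix decomposition of semicircular families (\cite{VDN}, Chapter 5), the entries of the off-diagonal blocks
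\[
G_{l,j}=i\delta^{-1/2}\sigma^\star S_{l,j}\,\omega
\]
form a $\star$-free standard circular family in $\mathscr N$. Now put
\[
X_{l,j}=\delta^{-1/2}h^{-2}\sigma^\star\Gamma'_{t_{l,j}}\omega,\qquad X_l=X_{l,l},\qquad C_{l,j}=\frac{X_{l,j}-X_l}h.
\]
The remainder in \eqref{Gam} contributes $O(h^2)$ to $X_{l,j}$. The interval defining $S_{l,j}$ has length $h^6$ if $j>l$, and length $h^4(1+O(h^2))$ if $j=l$. Therefore
\[
X_l=\sum_{m=1}^lG_{m,m}+O(h),\qquad C_{l,j}=\sum_{m=l+1}^jG_{l,m}+O(h).
\]
The circular family varies with $h$, but the radius $\rho$ of Proposition \ref{P1} does not. That proposition thus applies for small $h$ and provides a matrix $T$. With $T'=\delta^{-1/2}h^{-2}T$, formulas \eqref{Ker} and \eqref{Cor} give the required bound at every $t_{l,j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(1) Theorem \ref{T1} gives $\delta^2\nu_\theta(\delta)\le\theta(1-\theta)$. Replacing $(P,Q)$ by $(P^\perp,Q^\perp)$ changes neither $\mathscr M$ nor the defects, so we may assume $\theta\ge1/2$. Let $1\le a\le b$ satisfy $a\delta<\theta_0$ and $b\delta<1-\theta_0$. Proposition \ref{P2}, applied with $Z_0=0$, a small $\eta$ and $\delta/(1-\eta)$ in place of $\delta$, yields
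\[
\nu_\theta(\delta)\ge ab-\frac{a(a-1)}2.
\]
Take the largest such $a$ and $b$, and let $\delta\to0$.

(2) If $\varphi(x)=O(x^2)$ near zero, then $\varphi(x)\le Cx^2$ on $[0,1]$, and Theorem \ref{T1} applies. Suppose instead that $\varphi(x)/x^2$ is unbounded near zero. Starting from $r_1=\theta_0$, choose recursively $0<\varepsilon_n\le r_n$ such that
\[
\frac{r_n^2}{8\varepsilon_n^2}\,\varphi(\varepsilon_n/2)\ge n,\qquad\text{and set}\quad a_n=\lfloor r_n/\varepsilon_n\rfloor,\quad r_{n+1}=\varepsilon_n/8.
\]
Then $a_n\ge r_n/(2\varepsilon_n)$ and $\sum_{k>n}r_k\le\varepsilon_n/4$.

Apply Proposition \ref{P2} repeatedly, with $a=b=a_n$, $\delta=\varepsilon_n$ and $\eta=1/4$ at step $n$. We obtain $Z^{(0)}=0,Z^{(1)},Z^{(2)},\dots$ such that the right support of $Z^{(n)}-Z^{(n-1)}$ has trace at most $r_n$. Moreover, $Q_n:=Q_{Z^{(n)}}$ satisfies $\tau(Q_n\wedge P_t)\ge3\varepsilon_n/4$ on a set $J_n$ of at least $a_n^2/2$ times.

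Let $Q_n'=\bigwedge_{k\ge n}Q_k$. Its range contains $\xi+Z^{(n)}\xi$ whenever $\xi\in P^\perp H$ is annihilated by all the differences $Z^{(k)}-Z^{(k-1)}$ with $k>n$. Hence
\[
1-\theta-\varepsilon_n/4\le\tau(Q_n')\le1-\theta,
\]
and the $Q_n'$ increase to a projection $Q\in\mathscr M$ of trace $1-\theta$. Both $Q_n'$ and $Q_n\wedge P_t$ lie under $Q_n$, so for $t\in J_n$,
\[
d_Q(t)\ge\tau(Q_n'\wedge P_t)\ge\tau(Q_n\wedge P_t)-\tau(Q_n-Q_n')\ge\varepsilon_n/2.
\]
It follows that $\sum_t\varphi(d_Q(t))\ge\frac12a_n^2\varphi(\varepsilon_n/2)\ge n$ for every $n$.
\end{proof}

\section{Analysis of the assumptions}
\begin{rems}\leavevmode
\begin{itemize}
\item The assumption $Q\in\mathscr M$ cannot be dropped from Theorem \ref{T1}. In the factor $\mathscr M\otimes M_2(\mathbb C)$, the projection $Q={\bf 1}\otimes E_{11}$ satisfies $\tau(Q\wedge P_t)=\theta/2$ and $\tau(Q^\perp\wedge P_t^\perp)=(1-\theta)/2$ for all $t$. Every time is then exceptional. This is also why the examples in Theorems \ref{T2} and \ref{T3} have to be built without enlarging the algebra.

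\item For a trace $q\in(0,1)$ other than $1-\theta$, Theorem \ref{T1} gives $\sum_td_Q(t)\le q(1-q)/|\kappa|$, and summability is the optimal conclusion. Suppose $q<1-\theta$, the other case following by complementation. Given distinct times $t_j$ and positive numbers $\alpha_j$ with $\sum_j\alpha_j\le\min(q,\theta)$, choose projections $f_j\le P_{t_j}$ in $\mathscr M$ of trace $\alpha_j$. Any projection $Q\ge\bigvee_jf_j$ of trace $q$ has $d_Q(t_j)\ge\alpha_j$. The optimal summability exponent therefore jumps from one to two exactly at $q=1-\theta$.

\item The times in Theorem \ref{T2} are arbitrary, whereas those in Theorem \ref{T3} are supplied by the construction. The loss $\theta_0^2/2$ in Theorem \ref{T3} corresponds to the $a(a-1)/2$ entries of the rows $u_l$ which were set to zero. Using them as unknowns would make \eqref{E2} bilinear even at $h=0$. Whether $\delta^2\nu_\theta(\delta)$ tends to $\theta(1-\theta)$ is left open.
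\end{itemize}
\end{rems}

\end{document}
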